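# Sharp Sample Complexity for Comparing Compliers and a Finite Sample Test for Complier Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to test (i) whether the compliers of two instruments have the same covariate distribution, and (ii) whether compliers have the covariate distribution of the population. The covariates define $k$ cells, and no model is imposed on the regressions or propensity scores. The answer is sharp up to constants, jointly in $k$, the size of the difference, and both complier shares. For fixed shares and a fixed small difference, it is $k^{14/15}$ for (i) and $k^{6/7}$ for (ii), whereas comparing a single average characteristic takes at least order $k/\log k$. When one share is much smaller than the other, a further regime appears, governed by the square root of their ratio. One test attains every rate and controls size in finite samples.

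*Keywords:* Instrumental variable; Kappa weight; Minimax testing; Monotonicity.

## 1 Introduction and related work

Two valid instruments can give different estimates because they move different people. Angrist and Fernández-Val (2013) explain the gap between the twins and same-sex estimates of Angrist and Evans (1998) in this way. Singh and Sun (2019) make the explanation testable. Building on the $\kappa$ weight of Abadie (2003), they compare average complier characteristics (i) across instruments and (ii) with the population. Their test requires accurate estimates of a regression and a balancing weight, which are unavailable when the covariates form many small cells with no structure across cells. How much data does any procedure need to tell two groups of compliers apart?

We answer this question for the null hypothesis that the two groups agree in every observable characteristic. Suppose there are $k$ cells, the complier shares are at least $\omega_1\le\omega_2$, and we wish to detect a total variation distance $\epsilon$. With $\delta=\epsilon\omega_1$, the necessary and sufficient sample size has order

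$$
R_m=\frac{k^{1/2}}{\delta^2}+\frac{k}{\delta}\min\left\{(k\delta)^{-1/(4m-1)},\;k^{-1/(4m)},\;\frac{(\omega_1/\omega_2)^{1/2}}{\log k}\right\}. \tag{1}
$$

Here $m=4$ for comparison (i), while $m=2$ and $\omega_2=1$ for comparison (ii).

The formula has two notable consequences. First, comparing all characteristics at once can be polynomially cheaper than comparing the average of one. Second, the strength of the *stronger* instrument matters, and it can reduce the required sample size by a power of $k$. Unequal strength is empirically relevant: the twins and same-sex complier shares are about 0.60 and 0.06.

The closest result is due to Canonne, Diakonikolas, Kane and Stewart (2018). They show that testing conditional independence of two binary variables given $k$ cells, at distance $\delta$, takes order $k^{1/2}/\delta^2+\min(k^{7/8}/\delta,\,k^{6/7}/\delta^{8/7})$ observations. In our setting, that is the hypothesis of no compliers. Their rate is (1) with $m=2$ and the last entry removed. We borrow their weighted sum of unbiased estimates of squares, and their use of uninformative cells to mask a signal (see also Diakonikolas and Kane, 2016). The two instrument rate and the last entry of (1) appear to be new. That entry comes from an inequality, and it does not depend on the degree of the equation that defines the null. It requires a second statistic and a different lower bound construction.

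Zeng, Balakrishnan, Han and Kennedy (2024) show that consistent estimation of an average treatment effect over $k$ cells requires $k=o(n\log n)$. Our lower bound for averages is a testing counterpart of theirs. Like them, we use the duality between polynomial approximation and moment matching (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016), which also produces logarithmic regimes in tolerant testing (Canonne et al., 2022). Comparison (ii) asks whether a first stage effect is constant, so it relates to the tests of Crump et al. (2008) and Ding, Feller and Miratrix (2016). As the latter do, we reject only after rejecting every value of a scalar nuisance parameter.

Section 2 defines the problem and Section 3 develops the main ideas. Section 4 states the sample complexity, Section 5 gives the test, and Section 6 concludes. Appendix A proves the power guarantee and Appendix B proves the lower bounds.

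## 2 Framework

We observe $n$ independent copies of $(D,Z_1,Z_2,X)$. The treatment $D$ and the instruments $Z_1,Z_2$ are binary. The covariate $X$ takes values in $\{1,\dots,k\}$ with unknown probabilities $p(x)$. Cells with $p(x)=0$ are allowed and ignored. The outcome plays no role. Let $D_j^{(z)}$ be the potential treatment when $Z_j=z$, and fix $\eta\in(0,1/4]$.

**Assumption 1** (Instrumental variables). For each instrument $j$:

1. Independence: $(D_j^{(0)},D_j^{(1)})$ is independent of $Z_j$ given $X$.
2. Overlap: $\pi_j(x)=\mathrm{pr}(Z_j=1\mid X=x)\in[\eta,1-\eta]$.
3. Monotonicity: $D_j^{(1)}\ge D_j^{(0)}$.

As in Singh and Sun (2019), the assumption concerns each instrument separately. The proportion of compliers in cell $x$ is

$$
\tau_j(x)=E(D\mid Z_j=1,x)-E(D\mid Z_j=0,x)=\frac{\mathrm{cov}(D,Z_j\mid x)}{\mathrm{var}(Z_j\mid x)}\in[0,1].
$$

Conversely, any observed law with overlap and $\tau_j\ge0$ is compatible with Assumption 1. To see this, represent $D$ as $1\{U_j\le E(D\mid Z_j,X)\}$, with $U_j$ uniform and independent of $(Z_j,X)$.

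**Definition 1** (Complier distribution). The complier share is $w_j=\sum_xp(x)\tau_j(x)$. The complier distribution is $Q_j(x)=p(x)\tau_j(x)/w_j$.

Comparison (i) concerns $Q_1$ and $Q_2$, and we assign it $m=4$. In comparison (ii) we discard $Z_2$, set $\tau_2\equiv1$ so that $Q_2=p$, and assign $m=2$. The distance $\mathrm{TV}(Q_1,Q_2)$ is the largest difference in the average of a characteristic $f(X)\in[0,1]$.

**Definition 2** (Sample complexity). Consider laws that satisfy Assumption 1 and $w_j\ge\omega_j$, where $0<\omega_1\le\omega_2$. Let $N$ be the least $n$ for which some test has size at most 0.05 and power at least 0.8 for

$$
H_0:Q_1=Q_2\qquad\text{against}\qquad H_1:\mathrm{TV}(Q_1,Q_2)\ge\epsilon.
$$

For a given characteristic $f$, define $N_f$ likewise for $E_{Q_1}f=E_{Q_2}f$ against $|E_{Q_1}f-E_{Q_2}f|\ge\epsilon$.

Throughout, $\delta=\epsilon\omega_1$ and $\rho=\omega_1/\omega_2$. The letters $c,C$ denote positive constants that depend at most on $\eta$ and may change between lines.

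## 3 Key insight

### 3.1 A $\kappa$ weight without a propensity score

Abadie's weight $D(Z-\pi)/\{\pi(1-\pi)\}$ has conditional mean $\tau(x)$, but $\pi$ cannot be estimated in a small cell. We therefore clear the denominators and replace each occurrence of $\pi$ by the instrument of another member of the cell, in the spirit of Mantel and Haenszel (1959).

Take a block of $m$ observations from one cell. Write $D_i$ and $Z_{ji}$ for the treatment and instruments of its $i$th member. Define

$$
\begin{aligned}
m=2:&\quad K_1=D_1(Z_{11}-Z_{12}), && K_2=Z_{11}(1-Z_{12});\\
m=4:&\quad K_1=D_1(Z_{11}-Z_{12})Z_{23}(1-Z_{24}), && K_2=D_1(Z_{21}-Z_{22})Z_{13}(1-Z_{14}).
\end{aligned}
$$

**Proposition 1** (Block $\kappa$ weights). *We have $|K_j|\le1$ and $E(K_j\mid x)=h(x)\tau_j(x)$, with the same factor $h(x)\in[\eta^2(1-\eta)^2,1]$ for $j=1,2$.*

*Proof.* The mean of $D_1(Z_{j1}-Z_{j2})$ is $\mathrm{cov}(D,Z_j\mid x)$. For $i\ne i'$, the mean of $Z_{ji}(1-Z_{ji'})$ is $\mathrm{var}(Z_j\mid x)$. Hence $h=\pi_1(1-\pi_1)$ for $m=2$ and $h=\pi_1(1-\pi_1)\pi_2(1-\pi_2)$ for $m=4$. ∎

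The unknown factor $h$ distorts averages across cells. It does not disturb an equation that holds within every cell, and $H_0$ is such an equation. For $t\in[0,1]$, put $\Delta_t=(1-t)\tau_1-t\tau_2$ and $\rho_t=\max(\rho,t)$.

**Proposition 2** (Proportional compliance). *Under $H_0$, $\Delta_{t_0}\equiv0$ at $t_0=w_1/(w_1+w_2)$. Under $H_1$, every $t\in[0,1]$ satisfies*

$$
\sum_xp(x)|\Delta_t(x)|\ge\frac{\delta\rho_t}{2\rho}.
$$

*Proof.* The first claim is immediate. The sum equals $\|a_1Q_1-a_2Q_2\|_1$, where $a_1=(1-t)w_1$ and $a_2=tw_2$. If $a_1\ge a_2$, summing over $\{Q_1>Q_2\}$ bounds it below by $a_1\epsilon$. The other case is symmetric. Finally, $\max(a_1,a_2)\ge\omega_2\max\{(1-t)\rho,t\}\ge\omega_2\rho_t/2$. ∎

The product of two independent blocks estimates $h^2\Delta_t^2$. This uses $2m$ observations from one cell, and it leads to the first two entries of the minimum in (1).

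### 3.2 An inequality that pairs can detect

Under $H_0$ we also have $0\le\tau_1(x)\le w_1/w_2$. The alternatives that best evade the squared statistic place a high proportion of compliers in many tiny cells. When $w_1/w_2$ is small, they violate this inequality by a wide margin. A pair of observations carries information about the violation, and monotonicity prevents cancellation across cells.

To exploit this, we need a weight that magnifies tiny cells while keeping the expected contribution of every cell bounded. For an integer $J\ge1$, define

$$
\beta(r)=(-1)^r\sum_{i=1}^{r-1}\binom ri\binom Ji\binom J{r-i},\qquad \beta(0)=\beta(1)=0.
$$

**Proposition 3** (Magnifying small cells). *We have $|\beta(r)|\le9^J$. The function $g(\lambda)=E\,\beta\{\mathrm{Poisson}(\lambda)\}$ satisfies $0\le g\le4$ on $[0,\infty)$, and $g(\lambda)\ge(J\lambda)^2/5$ for $\lambda\le1/J$.*

*Proof.* First, $|\beta(r)|\le2^r\binom{2J}r\le3^{2J}$. Let $\mathcal L_J(\lambda)=\sum_i\binom Ji(-\lambda)^i/i!$ be the Laguerre polynomial. Comparing coefficients gives $g(\lambda)=e^{-\lambda}\{1-\mathcal L_J(\lambda)\}^2$. The classical bound $|\mathcal L_J(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ (Szegő, 1975, Section 7.21) gives $g\le4$. If $J\lambda\le1$, the series for $1-\mathcal L_J$ alternates and successive terms have ratio at most $1/4$ in magnitude. Hence $1-\mathcal L_J(\lambda)\ge3J\lambda/4$, and $9/(16e)>1/5$. ∎

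## 4 The sample complexity

The main result shows that no test improves on these two devices by more than a constant factor.

**Theorem 1** (Complier distributions). *There are constants $c_0,k_0>0$ with the following property. Let $k\ge k_0$ and $\epsilon,\omega_1\in(0,c_0]$. In comparison (i) let $\omega_1\le\omega_2\le1/2$, and in comparison (ii) let $\omega_2=1$. Then*

$$
cR_m\le N\le CR_m.
$$

*Proof.* The upper bound is Theorem 3 below. The lower bound combines Propositions 4 and 5 in Appendix B. ∎

Table 1 displays the four regimes. For an example of the role of $\omega_2$, take $\omega_1\asymp k^{-1/4}$ and fix $\epsilon$. Comparison with an equally weak instrument takes order $k^{19/16}$ observations. Comparison with a strong instrument takes order $k^{9/8}/\log k$.

**Table 1.** Order of $N$ when $\epsilon$ and $\omega_2$ are fixed and $\omega_1\asymp k^{-s}$.

| Range of $s$ | Two instruments | Range of $s$ | Compliers and population |
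|---|---|---|---|
| $[0,1/16]$ | $k^{(14+16s)/15}$ | $[0,1/8]$ | $k^{(6+8s)/7}$ |
| $[1/16,1/8)$ | $k^{15/16+s}$ | $[1/8,1/4)$ | $k^{7/8+s}$ |
| $[1/8,1/3)$ | $k^{1+s/2}/\log k$ | $[1/4,1/3)$ | $k^{1+s/2}/\log k$ |
| $[1/3,\infty)$ | $k^{1/2+2s}$ | $[1/3,\infty)$ | $k^{1/2+2s}$ |

Next we consider the null hypothesis of equal averages, which is the one that Singh and Sun test.

**Theorem 2** (Average complier characteristics). *Under the conditions of Theorem 1, in either comparison, every nonconstant $f:\{1,\dots,k\}\to\{0,1\}$ satisfies*

$$
N_f\ge\frac{ck}{\delta\log k}.
$$

*Proof.* See Appendix B.5. ∎

Thus $N/N_f\to0$ whenever $k^{1/2}\delta/\log k\to\infty$. A test of $H_0$ detects a difference of $\epsilon$ in the average of $f$. However, it may also reject when the groups differ only in other respects. One can therefore learn that two groups of compliers differ well before one can establish that they differ in a given characteristic.

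The ordering reverses if the propensity scores are known. Ordinary $\kappa$ weighting then compares averages with $O(\delta^{-2})$ observations. The lower bound $k^{1/2}/\delta^2$ for distributions persists, since its proof uses fair coin instruments.

## 5 A hypothesis test to compare complier distributions

### 5.1 The test and its guarantees

The test does not require $\epsilon$, $\omega_1$, $\omega_2$ or $\eta$.

**Algorithm 1** (Test for equality of complier distributions). Given a level $\alpha$, set $\ell=\log(2/\alpha)$ and $J=\lceil(\log k)/50\rceil$.

1. Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, do not reject. Otherwise keep the first $n'$ observations, and let $n_x$ be the count in cell $x$.
2. In each cell with $r_x=\lfloor n_x/(2m)\rfloor\ge1$, form $2r_x$ disjoint blocks in order of arrival. Let $A_x(t)$ and $A_x'(t)$ be the sums of $(1-t)K_1-tK_2$ over the first and last $r_x$ blocks. With $M$ the number of such cells, set
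$$
T(t)=\sum_{x:r_x\ge1}\frac{A_x(t)A_x'(t)}{r_x},\qquad c_T=(2M\ell)^{1/2}+\ell.
$$
3. Let $B_x=D_1(Z_{11}-Z_{12})$, computed from the first two observations in cell $x$. Set
$$
S=\sum_{x:n_x\ge2}\beta(n_x)B_x,\qquad c_S=9^J(2k\ell)^{1/2}.
$$
4. Reject if every $t\in[0,1]$ satisfies $T(t)>c_T$ or $(1-t)(S-c_S)>kt$.

The last step involves one quadratic and one linear inequality in $t$, so it requires no grid search.

**Theorem 3** (Size and power). *Let $k\ge2$. Algorithm 1 has size at most $\alpha$ for every $n$ and all positive complier shares. For $\alpha=0.05$, it has power at least 0.8 against $H_1$ whenever $n\ge CR_m$.*

*Proof.* We prove the size claim here and the power claim in Appendix A. Extend the sample to an infinite sequence and ignore the truncation in step 1, which can only increase the rejection probability. The counts $n_x$ are then independent Poisson variables with means $\lambda_x=np(x)/2$. It suffices to bound the probability that $t_0$ satisfies either inequality in step 4.

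Given the counts, $U=r_x^{-1/2}A_x(t_0)$ and $U'=r_x^{-1/2}A_x'(t_0)$ are independent. They are centered by Propositions 1 and 2, and sub-Gaussian with variance factor one by Hoeffding's lemma. For $0<s<1$,

$$
Ee^{sUU'}\le Ee^{s^2U^2/2}\le(1-s^2)^{-1/2}.
$$

The conditional log moment generating function of $T(t_0)$ is therefore at most $Ms^2/\{2(1-s)\}$. This implies $\mathrm{pr}\{T(t_0)>c_T\}\le e^{-\ell}$ (Boucheron, Lugosi and Massart, 2013, Section 2.4).

Next,

$$
ES=\sum_xg(\lambda_x)\pi_1(x)\{1-\pi_1(x)\}\tau_1(x). \tag{2}
$$

Since $0\le g\le4$ and $(1-t_0)\tau_1=t_0\tau_2\le t_0$, we have $(1-t_0)ES\le kt_0$. The summands of $S$ are independent and bounded by $9^J$, so Hoeffding's inequality gives $\mathrm{pr}(S-ES>c_S)\le e^{-\ell}$. The two probabilities sum to at most $\alpha$. ∎

### 5.2 Independent instruments

The lower bound for comparison (i) uses instruments that are dependent within cells. Knowing that they are independent changes the exponent.

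**Corollary 1** (Independent instruments). *In comparison (i), assume also that $Z_1$ and $Z_2$ are independent given $X$. Then $N\le CR_3$. If the conditions of Theorem 1 hold and $\omega_1=\omega_2$, then $N\ge cR_3$. In particular, for fixed $\epsilon$ and $\omega_1=\omega_2$, the order of $N$ is $k^{10/11}$.*

*Proof.* Use blocks of size three, with

$$
K_1=D_1(Z_{11}-Z_{12})Z_{22}(1-Z_{23}),\qquad K_2=D_1(Z_{21}-Z_{22})Z_{12}(1-Z_{13}).
$$

Conditional independence of $Z_{12}$ and $Z_{22}$ gives Proposition 1 with $h=\pi_1(1-\pi_1)\pi_2(1-\pi_2)$. The proof of Theorem 3 then applies with $m=3$. The lower bound is proved in Appendix B.6. ∎

## 6 Conclusion

Complier populations can be compared without estimating a propensity score or a regression, even when most cells are empty in the sample. Formula (1) gives the cost up to constants, and this cost can be far below that of comparing one average. The results concern worst case rates: we have not optimized the constants or assessed the test on data. We also leave open the sharp rate for independent instruments of very unequal strength.

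## Appendix A. Power of the test

Work in the Poisson model from the proof of Theorem 3. By Chebyshev's inequality, truncation costs at most $2/n$ in power. Assume $H_1$ and $n\ge C_*R_m$, with $C_*$ large. The constants $c,C$ below do not depend on $C_*$. Put $\nu=\min(n,k)$ and

$$
G(t)=ET(t)=\sum_xE(r_x)h(x)^2\Delta_t(x)^2.
$$

### A.1 Concentration

We first record that

$$
E(r_x)\ge c\min(\lambda_x,\lambda_x^{2m}),\qquad\mathrm{var}(r_x)\le CE(r_x). \tag{3}
$$

For $\lambda_x\le4m$, both $E(r_x)$ and $E(r_x^2)$ have order $\lambda_x^{2m}$. For $\lambda_x>4m$, use $|r_x-n_x/(2m)|\le1$.

For $y,y'\in\mathbb R^2$, define $T(y,y')$ by using $y_1K_1-y_2K_2$ in the first group of blocks and $y_1'K_1-y_2'K_2$ in the second. Its mean $G(y,y')$ is a symmetric positive semidefinite bilinear form.

Take unit vectors $y,y'$, and let $\mu,\mu'$ be the corresponding block means in cell $x$. Given $r_x\ge1$, the cell's term has mean $r_x\mu\mu'$ and variance at most $C(1+r_x\mu^2+r_x\mu'^2)$. Since $EM\le\nu$, the law of total variance and (3) give

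$$
\mathrm{var}\,T(y,y')\le C\{\nu+G(y,y)+G(y',y')\}.
$$

Let $e_1,e_2$ be an orthonormal eigenbasis of $G$, with eigenvalues $G_1,G_2$. With probability at least 0.95, all four deviations $|T(e_i,e_j)-G(e_i,e_j)|$ are at most $C(\nu^{1/2}+G_i^{1/2}+G_j^{1/2})$. Write $(1-t,t)=a_1e_1+a_2e_2$. Then $|a_i|\le1$ and $|a_i|G_i^{1/2}\le G(t)^{1/2}$. On this event,

$$
|T(t)-G(t)|\le C\{\nu^{1/2}+G(t)^{1/2}\}\quad\text{for all }t\in[0,1].
$$

Hence there is a constant $C_1$ such that $T(t)>c_T$ whenever

$$
G(t)\ge C_1\nu^{1/2}. \tag{4}
$$

Also $9^J\le9k^{1/20}$, so with probability at least 0.95,

$$
S-c_S\ge ES-Ck^{11/20}. \tag{5}
$$

### A.2 Rejecting every $t$

Suppose both events hold, and fix $t$. By Proposition 2,

$$
\Xi=\sum_x\lambda_x|\Delta_t(x)|\ge\frac{n\delta\rho_t}{4\rho}\ge\frac{n\delta}4.
$$

If the cells with $\lambda_x\ge1$ contribute at least $\Xi/3$, then (3) and the Cauchy–Schwarz inequality give $G(t)\ge cn\delta^2\ge cC_*k^{1/2}$. Thus (4) holds.

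Otherwise the cells with $\lambda_x<1$ contribute at least $2\Xi/3$. Since $|\Delta_t|\le1$, Jensen's inequality gives

$$
G(t)\ge c\sum_{\lambda_x<1}\{\lambda_x|\Delta_t(x)|\}^{2m}\ge ck(n\delta/k)^{2m}.
$$

The right side exceeds $C_1k^{1/2}$ if $n\delta/k\ge C_*k^{-1/(4m)}$. It exceeds $C_1n^{1/2}$ if $n\delta/k\ge C_*(k\delta)^{-1/(4m-1)}$. This proves (4) when either of the first two entries attains the minimum in (1). It also proves (4) when $\delta\le k^{-9/20}$, because then $n\ge C_*k^{1/2}/\delta^2$ implies $n\delta/k\ge C_*k^{-1/20}$.

In the remaining case, $\rho_t\ge\delta>k^{-9/20}$ and $n\delta/k\ge C_*\rho^{1/2}/\log k$. Therefore $k\rho_t\ge k^{11/20}$ and $\Xi\ge cC_*k\rho_t^{1/2}/J$. One of the sets $\{x:1/J<\lambda_x<1\}$ and $\{x:\lambda_x\le1/J\}$ contributes at least $\Xi/3$. Call it $I$. By Cauchy–Schwarz,

$$
\sum_{x\in I}\lambda_x^2\Delta_t(x)^2\ge cC_*^2k\rho_t/J^2.
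$$

If $I$ is the first set, then $G(t)\ge cC_*^2k^{11/20}/J^{2m}\ge cC_*^2k^{1/2}$, and (4) holds.

Suppose $I$ is the second set. By monotonicity every term of (2) is nonnegative, and $(1-t)\tau_1\ge|\Delta_t|-t$. Proposition 3 gives

$$
(1-t)ES\ge\eta(1-\eta)\left\{\frac{J^2}5\sum_{x\in I}\lambda_x^2\Delta_t(x)^2-4kt\right\}\ge(cC_*^2-1)k\rho_t.
$$

By (5), $(1-t)(S-c_S)>kt$ when $C_*$ is large. Every $t$ is therefore rejected, and the power is at least $0.9-2/n\ge0.8$. ∎

## Appendix B. Lower bounds

### B.1 Two lemmas

Give each cell an intensity $\lambda_x\ge0$ and a law $q_x$ for $(D,Z_1,Z_2)$, and set $p(x)=\lambda_x/\sum_{x'}\lambda_{x'}$. In the *Poisson experiment*, cell $x$ yields a sequence of $\mathrm{Poisson}(\lambda_x)$ draws from $q_x$, independently across cells. In comparison (ii) we also reveal $Z_2$, which can only help the test.

**Lemma 1** (Reduction). *Let $n\ge40$. Consider a null and an alternative prior on $(\lambda_x,q_x)_x$, both with $\sum_x\lambda_x\ge2n$. Suppose that each produces, with probability at least 0.95, a law in the model that satisfies its hypothesis. If the two mixtures of Poisson experiments are within total variation $1/2$, then the sample complexity exceeds $n$.*

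*Proof.* With probability at least $1-2/n$ there are at least $n$ draws. A random ordered subset of $n$ of them is then an independent sample. Apply a test meeting Definition 2 to this sample, and accept if there are too few draws. The rejection probability is at most 0.1 under the null prior and at least $0.95^2\times0.8>0.7$ under the alternative prior, a contradiction. ∎

From now on $k$ is large and $L=\lceil2\log k\rceil$.

**Lemma 2** (Isolating one moment). *For $0<a\le1/(100L)$ and $r\in\{1,\dots,7\}$, there is a compactly supported signed measure $\sigma_r$ on $[0,\infty)$ such that*

$$
\int\lambda^i\,d\sigma_r=a^r1(i=r)\quad(0\le i\le L),\qquad\int(1+\lambda/a)^8e^{100\lambda}\,d|\sigma_r|\le C.
$$

*Proof.* Put $y=\lambda/a$, and let $T_L$ be the Chebyshev polynomial. The polynomial

$$
\chi(y)=\left(1-\frac y{L^2}\right)^L\left\{\frac{1-T_L(1-2y/L^2)}{2y}\right\}^8
$$

has degree at most $9L$, and $\chi(0)=1$. On $[0,L^2]$ the expression in braces lies between 0 and $\min(1,1/y)$. Hence $0\le\chi(y)\le2^8(1+y)^{-8}e^{-y/L}$ there.

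By Markov's polynomial inequality, differentiation has norm at most 200 on polynomials of degree at most $10L$, in the supremum norm on $[0,L^2]$. Let $\deg P\le L$. Apply this bound repeatedly to $\chi$ and $\chi P$, and differentiate $P=(\chi P)/\chi$ at zero. The result is $|P^{(r)}(0)|\le C\|\chi P\|_\infty$.

The Hahn–Banach and Riesz theorems now give a signed measure $\mu$ on $[0,L^2]$, of norm at most $C$, with $P^{(r)}(0)/r!=\int P\chi\,d\mu$. Let $\sigma_r$ be the image of $\chi\mu$ under $y\mapsto ay$. The weighted bound follows from $100\lambda\le y/L$. ∎

### B.2 The first term

In comparison (ii) we have $w_2=1$, so we may reset $\omega_2=2/3$ in B.2–B.4. This leaves the model unchanged and alters $R_2$ by at most a constant factor.

Write $s_0=2D-1$ and $s_j=2Z_j-1$. Define the *reference law*

$$
q^\circ(s)=\tfrac18(1+\tau_1^\circ s_0s_1+\tau_2^\circ s_0s_2),\qquad\tau_j^\circ=3\omega_j/2,
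$$

omitting the last term in comparison (ii). Its instruments are independent fair coins, and its complier proportions are $\tau_j^\circ$. Each of its eight probabilities is at least $1/40$.

**Proposition 4.** *Under the conditions of Theorem 1, $N\ge ck^{1/2}/\delta^2$.*

*Proof.* We use the random sign argument of Paninski (2008). Give every cell intensity $\lambda=2n/k$. Under the null, use $q^\circ$. Under the alternative, replace $\tau_1^\circ$ by $\tau_1^\circ(1+4\epsilon e_x)$, where the $e_x$ are independent fair signs with average $\bar e$. The share constraints hold, and

$$
\mathrm{TV}(Q_1,Q_2)=\frac{2\epsilon(1-\bar e^2)}{1+4\epsilon\bar e}\ge\epsilon
$$

with probability tending to one.

One draw has likelihood ratio $1+e_x\phi$, where $E\phi=0$ and $|\phi|\le C\delta$. The mixture likelihood ratio therefore has second moment $\cosh(\lambda E\phi^2)^k\le\exp(Cn^2\delta^4/k)$. Lemma 1 applies when $n$ is a small multiple of $k^{1/2}/\delta^2$. ∎

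### B.3 A family of cell laws

For the second term, the alternative will contain tiny cells with a high proportion of compliers. Their effect on short sequences must be canceled without using negative values of $\tau_1$. We cancel it with larger cells that lie on, or very near, the null.

Fix a small constant $\rho_0$. We may assume $\rho\le\rho_0$. In comparison (ii), this holds once $c_0$ is small. In comparison (i), if $\rho>\rho_0$, raise $\omega_2$ to $\omega_1/\rho_0\le1/2$. This shrinks the model and changes $R_m$ by at most a constant factor.

Let $v_0=1/16$. For $\xi=(u,v)\in[-1/8,1/8]^2$, define

$$
q_\xi(s)=\tfrac18\left\{1+v(s_1-s_0)+us_2-v_0^2s_0s_1+\tfrac12s_0s_2\right\}. \tag{6}
$$

These laws are affine in $\xi$, are bounded away from zero, and satisfy overlap. Computing covariances gives

$$
\tau_1=\frac{v^2-v_0^2}{1-v^2},\qquad\tau_2=\frac{1/2+uv}{1-u^2},
$$

with $\tau_2=1$ instead in comparison (ii). At $\xi_*=(0,1/8)$ we have $\tau_1=1/84$.

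Introduce the coordinate $z=(v^2-v_0^2)/\rho$, so that $v=\varsigma(v_0^2+\rho z)^{1/2}$ for a sign $\varsigma$. The equation $\tau_1=\rho\tau_2$ becomes $z=(1-v^2)\tau_2$. For each $(u,\varsigma)$, the intermediate value theorem gives a solution $z\in[1/4,1]$. It satisfies $z=\varphi_\varsigma(u)+O(\rho)$, where

$$
\varphi_\varsigma(u)=\frac{(1-v_0^2)(1/2+\varsigma v_0u)}{1-u^2}\quad(m=4),\qquad\varphi_\varsigma(u)=1-v_0^2\quad(m=2).
$$

Fix 20 distinct values of $u$ and use both signs. This gives 40 points $\xi_i$ at which $\tau_1=\rho\tau_2$. Obtain $\xi_i^\pm$ from $\xi_i$ by keeping $(u,\varsigma)$ and replacing $z$ with $z\pm\theta$, where

$$
\theta=\theta_0\rho^{m/2-1}
$$

and $\theta_0<1/4$ is small. At all these points, $0<\tau_1\le2\rho$. For a polynomial $P(u,v)$, put

$$
\nabla_iP=\frac{P(\xi_i^+)-P(\xi_i^-)}2,\qquad
\nabla^2P=\sum_i\left\{\frac{P(\xi_i^+)+P(\xi_i^-)}2-P(\xi_i)\right\},
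$$

and let $\|P\|_*=\max_i\max\{|P(\xi_i)|,|\nabla_iP|\}$.

**Lemma 3** (Extrapolation from the null). *If $\rho_0$ and $\theta_0$ are small enough, every $P$ of degree at most $r<2m$ satisfies*

$$
|\nabla^2P|\le C\theta_0\|P\|_*,\qquad\rho^{r/2}|P(\xi_*)|\le C\theta_0^{-1}\|P\|_*.
$$

*The constant $C$ depends on neither $\rho$ nor $\theta_0$.*

*Proof.* Substituting $v^2=v_0^2+\rho z$, write uniquely

$$
P=\sum c_{del}\,u^dv^ez^l,\qquad e\in\{0,1\},\quad d+e+2l\le r.
$$

Let $\|P\|=\max|c_{del}|$. Let $P_\varsigma(u,z)$ be this expression with $v$ replaced by $\varsigma v_0$. Each $c_{del}$ is a fixed linear combination of the coefficients of $u^dz^l$ in $P_+$ and $P_-$. Taylor's theorem gives $|\nabla^2P|\le C\theta^2\|P\|$. At the point $\xi_i$ indexed by $(u,\varsigma)$, it also gives

$$
\begin{aligned}
P(\xi_i)&=P_\varsigma\{u,\varphi_\varsigma(u)\}+O(\rho\|P\|),\\
\theta^{-1}\nabla_iP&=\partial_zP_\varsigma\{u,\varphi_\varsigma(u)\}+O\{(\rho+\theta)\|P\|\}.
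\end{aligned} \tag{7}
$$

Give $u$ weight one and $z$ weight two. Let $F=(1-u^2)\{z-\varphi_\varsigma(u)\}$ for $m=4$, and $F=z-\varphi_\varsigma$ for $m=2$. This polynomial has weighted degree $m$. It is linear in $z$, with coprime coefficients in $\mathbb R[u]$.

Suppose that $H(u,z)$ has weighted degree at most $r$ and vanishes at the 20 points $\{u,\varphi_\varsigma(u)\}$. Then $(1-u^2)^3H\{u,\varphi_\varsigma(u)\}$ is a polynomial of degree at most 13 with 20 zeros, so it vanishes identically. By Gauss's lemma, $H=FH_1$, where $H_1$ has weighted degree at most $r-m$. Two conclusions follow.

(a) If $\partial_zH$ also vanishes at these points, then so does $H_1$. Hence $F^2$ divides $H$, and $H=0$ because $r<2m$.

(b) Every coefficient of $u^dz^l$ in $H$ with $2l>r-m+2$ is zero.

These statements concern fixed linear maps on finite dimensional spaces, so they give norm bounds that do not depend on $\rho$ or $\theta$. By (a) and (7),

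$$
\|P\|\le C\{\theta^{-1}\|P\|_*+(\rho+\theta)\|P\|\}.
$$

For small $\rho_0$ and $\theta_0$, it follows that

$$
\|P\|\le C\theta^{-1}\|P\|_*. \tag{8}
$$

This proves the first claim.

By (b) and (7), $|c_{del}|\le C(\|P\|_*+\rho\|P\|)$ whenever $2l>r-m+2$. At $\xi_*$ we have $0<z\le1/\rho$, so $\rho^{r/2}z^l\le\rho^{r/2-l}$. This quantity is always at most one, and it is at most $\rho^{m/2-1}$ when $2l\le r-m+2$. Therefore

$$
\rho^{r/2}|P(\xi_*)|\le C\{\|P\|_*+(\rho+\rho^{m/2-1})\|P\|\}.
$$

Since $m\le4$, we have $\rho\le\rho^{m/2-1}=\theta/\theta_0$. The second claim now follows from (8). ∎

### B.4 The second term

Let $b_*$ denote the minimum in (1).

**Proposition 5.** *Under the conditions of Theorem 1, $N\ge ckb_*/\delta$.*

*Proof.* Set

$$
n=\lfloor c_1kb_*/\delta\rfloor,\qquad b=C_2n\delta/k,\qquad a=b/\rho^{1/2}.
$$

The constants $\theta_0,\zeta,c_2$ below are chosen first. We then take $C_2$ large, then $c_0$ and $c_1$ small, and finally $k_0$ large. The last entry of $b_*$ ensures that $b\le a\le1/(100L)$. Also, $n\to\infty$ as $k\to\infty$, uniformly in the other parameters.

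*Step 1: matching moments.* Take $\sigma_1,\dots,\sigma_{2m-1}$ from Lemma 2, and put $\Gamma=\sum_r|\sigma_r|$. For $1\le r<2m$, define a functional on polynomials of degree at most $r$ by

$$
\Phi_r(P)=\zeta\rho^{r/2}P(\xi_*)+\nabla^2P\int(\lambda/a)^r\,d\Gamma.
$$

The integral is at most $C$. By Lemma 3, choosing $\theta_0$ small and then $\zeta>0$ small gives $|\Phi_r(P)|\le\|P\|_*$. By the Hahn–Banach theorem, there are $y_{ir},y_{ir}'\in[-1,1]$ with

$$
\Phi_r(P)=\sum_i\{y_{ir}P(\xi_i)+y_{ir}'\nabla_iP\}.
$$

Write $[\,\cdot\,]$ for a unit point mass. Define measures on pairs $(\lambda,\xi)$ by

$$
\begin{aligned}
\Pi_0&=\sum_i\Big(\Gamma+\sum_ry_{ir}\sigma_r\Big)\otimes[\xi_i],\\
\Pi_1&=\zeta\,[b]\otimes[\xi_*]+\frac12\sum_i\sum_\pm\Big(\Gamma\mp\sum_ry_{ir}'\sigma_r\Big)\otimes[\xi_i^\pm].
\end{aligned}
$$

Both are nonnegative. For any $r\ge1$ and any polynomial $P$,

$$
\begin{aligned}
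\int\lambda^rP\,d(\Pi_1-\Pi_0)={}&\zeta b^rP(\xi_*)+\nabla^2P\int\lambda^r\,d\Gamma\\
&-\sum_{i,r'}\{y_{ir'}P(\xi_i)+y_{ir'}'\nabla_iP\}\int\lambda^r\,d\sigma_{r'}.
\end{aligned} \tag{9}
$$

If $\deg P\le r<2m$, the right side is $a^r\Phi_r(P)-a^r\Phi_r(P)=0$.

*Step 2: the priors.* Cell 1 has intensity $10n$ and law $q^\circ$. Under prior $j\in\{0,1\}$, the other cells are independent, and each is of one of three kinds.

- It is *active*, with $(\lambda,\xi)$ distributed according to the subprobability measure $c_2e^\lambda\Pi_j$ and with law $q_\xi$. By Lemma 2, we can choose $c_2$ so that both measures have mass at most $1/4$.
- With probability $\gamma=\min(1/4,n/k)$, it is a *mask*, with law $q^\circ$ and a standard exponential intensity.
- Otherwise its intensity is zero.

*Step 3: the hypotheses hold.* By Lemma 2, the active cells have expected total intensity at most $Cka$. By the Markov and Chebyshev inequalities, the following statements hold together with probability at least 0.95:

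- the active cells have total intensity at most $Cka$, for a larger $C$;
- the masks have total intensity at most $2n$;
- under prior 1, the set $I$ of cells with $\xi=\xi_*$ has total intensity $\Lambda_I\ge c_2\zeta kb/2$.

Since $ka=C_2n\delta/\rho^{1/2}\le C_2n\epsilon$, the active intensity is at most $n$ when $c_0$ is small. Cell 1 then has probability at least $10/13$, so both share constraints hold. Under prior 0, every cell satisfies $\tau_1=\rho\tau_2$, so $H_0$ holds.

Under prior 1,

$$
\sum_x\lambda_x\tau_1(x)\le18n\omega_1+kb+C\rho ka\le20n\omega_1,\qquad\sum_x\lambda_x\tau_2(x)\ge15n\omega_2.
$$

Here we used $\rho ka\le kb=C_2n\epsilon\omega_1$. Thus, for $\rho_0$ small and $C_2$ large,

$$
Q_1(I)-Q_2(I)\ge\frac{\Lambda_I}{n\omega_1}\left(\frac1{20\cdot84}-\frac\rho{15}\right)\ge cC_2\epsilon\ge\epsilon.
$$

*Step 4: the mixtures are close.* Consider one cell other than cell 1, and a sequence $o=(o_1,\dots,o_r)$ with $r\ge1$. Let $\mathbb P_j(o)$ be its probability under prior $j$. Then $\mathbb P_1(o)-\mathbb P_0(o)$ equals $c_2/r!$ times (9), evaluated at $P(\xi)=\prod_lq_\xi(o_l)$. This polynomial has degree at most $r$, so the difference is zero for $r<2m$.

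Now let $r\ge2m$. We have $|P|\le1$, $dv/dz=O(\rho)$ and $d^2v/dz^2=O(\rho^2)$. Hence $|\nabla^2P|\le Cr^2\rho^2\theta^2\le Cr^2\rho^m$. Lemma 2 gives

$$
\int\lambda^r\,d\Gamma\le C\min\left\{a^{2m}(r-2m)!\,100^{2m-r},\;r!\,100^{-r}\right\}.
$$

The last term of (9) vanishes for $2m\le r\le L$. Since $a^{2m}\rho^m=b^{2m}$ and $b\le1/100$,

$$
|\mathbb P_1(o)-\mathbb P_0(o)|\le C\,100^{-r}\{b^{2m}+1(r>L)\}.
$$

The masks ensure that $\mathbb P_0(o)\ge\gamma\,2^{-r-1}40^{-r}$, and there are $8^r$ sequences of length $r$. Since $8\cdot80/100^2<e^{-2}$, the nonempty sequences contribute at most $C(b^{4m}+k^{-4})/\gamma$ to the chi-square divergence of $\mathbb P_1$ from $\mathbb P_0$.

The empty sequence has probability at least $1/2$, and its difference is minus the sum of the other differences. By Cauchy–Schwarz, it contributes at most twice as much.

Summed over cells, the divergences are therefore at most

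$$
C\left(k+\frac{k^2}n\right)(b^{4m}+k^{-4})\le C\left(kb^{4m}+C_2k\delta\,b^{4m-1}+k^{-2}\right).
$$

Because $b\le c_1C_2b_*$, the first two entries of $b_*$ make this as small as we wish for small $c_1$ and large $k$. The cells are independent, so Lemma 1 applies. ∎

### B.5 Proof of Theorem 2

Keep the larger level set of $f$ and one cell from the other level set, and leave the remaining cells empty. After relabeling and changing $k$ by a factor of at most two, we may take $f=1(X=1)$.

Use the laws (6) with $u=0$. In both comparisons $\tau_2$ is then constant and at least $\omega_2$, so $Q_2=p$. Call a cell *high* if $\tau_1=1/84$ and *low* if $\tau_1=\omega_1$. Set $a=1/(100L)$ and $n=\lfloor ka/(C_2\delta)\rfloor$, and take $\sigma_1$ from Lemma 2.

Each cell $x\ge3$ independently draws its intensity from the subprobability measure $c_2e^\lambda|\sigma_1|$, with the remaining mass at zero. The sign of $v$ is a fair coin. Under prior 1, the cell is high on the positive part of $\sigma_1$ and low on the negative part. Under prior 0 these roles are reversed.

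Sequences of length at most one have the same probability under both priors, because (6) is affine in $v$. Sequences of length $2,\dots,L$ have the same probability by Lemma 2. Over all these cells, longer sequences contribute at most $Ck\sum_{r>L}(8/100)^r=o(1)$ to the total variation distance.

Let $\Lambda$ be the total intensity of these cells, and $H$ that of the high cells. The law of $\Lambda$ is the same under both priors. By Lemma 2, $E\Lambda\le Cka$, both $\Lambda$ and $H$ have variance at most $Cka^2$, and

$$
E_1H-E_0H=(k-2)c_2\int\lambda e^\lambda\,d\sigma_1=(k-2)c_2\{a+O(2^{-L})\}\ge cka.
$$

Cell 2 is low, with $v>0$ and intensity $2n$. The complier proportion outside cell 1 is then

$$
\bar\tau=\omega_1+\left(\tfrac1{84}-\omega_1\right)\frac H{2n+\Lambda}.
$$

Let $\tau^*$ be this expression with $(H,\Lambda)$ replaced by $(E_0H,E\Lambda)$. Give cell 1 intensity $2n$, and choose its $v>0$ so that $\tau_1(1)=\bar\tau$ under prior 0 and $\tau_1(1)=\tau^*$ under prior 1.

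Under prior 0, the null $Q_1(1)=p(1)$ holds exactly. Under prior 1 and for small $c_0$, with probability tending to one we have $\bar\tau-\tau^*\ge cka/n$, $p(1)\in[1/3,1/2]$ and $\omega_1\le w_1\le2\omega_1$. On that event, for large $C_2$,

$$
p(1)-Q_1(1)=\frac{p(1)\{1-p(1)\}(\bar\tau-\tau^*)}{w_1}\ge cC_2\epsilon\ge\epsilon.
$$

Finally, replace $\bar\tau$ by $\tau^*$ in cell 1 under prior 0. The probabilities (6) are bounded away from zero and Lipschitz in $\tau_1$. By the Hellinger bound, the replacement changes the mixture in total variation by at most

$$
Cn^{1/2}E_0|\bar\tau-\tau^*|\le C(ka^2/n)^{1/2}\le Ca^{1/2}=o(1).
$$

After the replacement, cells 1 and 2 have the same law under both priors and are independent of the rest. Lemma 1 gives $N_f>n$. ∎

### B.6 The lower bound in Corollary 1

Proposition 4 already uses independent instruments. For the second term, the reduction in B.3 makes $\rho=\rho_0$ a fixed constant. In (6), replace $us_2$ by $us_0s_2$. The instruments are then independent, $\tau_1$ is unchanged, and $\tau_2=1/2+u$. Choose $\xi_i$ and $\xi_i^\pm$ as before, with $m=3$. The points $\xi_i$ lie on the cubic

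$$
F(u,v)=v^2-v_0^2-\rho_0(1-v^2)(1/2+u)=0.
$$

This cubic is irreducible, since $F$ is linear in $u$ with coprime coefficients. Moreover, $\partial_vF\ne0$ at each $\xi_i$.

By Bézout's theorem, a polynomial of degree at most five that vanishes at all 40 points is a multiple of $F$. If its $v$ derivative also vanishes there, it is a multiple of $F^2$ and hence zero. Equivalence of norms and Taylor's theorem therefore give (8) for small $\theta_0$. Since $\rho$ is fixed, (8) implies both conclusions of Lemma 3. The proof of Proposition 5 now applies with $m=3$. ∎
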